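# The Uncertainty of Overparameterized Machine Learning Forecasts in Asset Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Ma, Neuhierl and Schilling (2025) give a common normal limit for pooled neural network and series forecasts of expected returns. They require the model dimension to be of smaller order than the square root of the number of periods, and they leave overparameterized models open. We establish the limit for norm-bounded ReLU networks of any width and for random feature models with arbitrarily many features. One entropy condition covers these models and the low-dimensional ones. For a single asset out of $N$, a model of dimension $p$ and characteristics with memory $\tau$, it reads $p\min(p,\tau)\ll N$, which is sharp up to logarithms. The leading term of the forecast error is explicit, and confidence intervals need no retraining.

## 1 Introduction

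Investors who forecast returns by machine learning usually fit one model to a pooled panel of $N$ assets and $T$ dates (Gu, Kelly and Xiu, 2020). These models are large. Kelly, Malamud and Zhou (2024) and Didisheim, Ke, Kelly and Malamud (2023) argue for using more parameters than observations. To act on such a forecast, an investor needs to know its sampling error.

Liao, Ma, Neuhierl and Schilling (2025), henceforth LMNS, study this error for small models. Their Theorem 1 states that, up to $o_P(T^{-1/2})$, it is an average of factor shocks. This average is asymptotically normal and is the same for neural networks and Fourier series. The model dimension $p$ must satisfy $p\log(NT)=o(\sqrt T)$, and a uniform approximation error must be $o(T^{-1})$. LMNS pose the overparameterized case as an open problem.

We solve this problem for models with controlled weight norms. Our main theorem gives the expansion and the normal limit under an entropy condition that does not count parameters. The condition involves the memory $\tau$ of the characteristics. Memory is logarithmic under geometric mixing, and $\tau=T$ allows any serial dependence. Up to logarithms, deep ReLU networks of arbitrary width are covered when $N\gg T\tau$. With one hidden layer, $N\gg T$ suffices whatever the memory.

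The theorem also improves the low-dimensional case. For a single asset, the restriction $p\ll\sqrt T$ becomes $p\min(p,\tau)\ll N$. If $T=O(N)$, this includes the whole range of $p$ in LMNS, and under geometric mixing it extends that range almost to $p=N$. We need only an $L^2$ approximation error of $o_P(T^{-1/2})$, and the fit need not be a global minimizer. The coefficients of the expansion, which LMNS define through an abstract Riesz representer, are obtained in closed form. The expansion also allows past returns to affect the characteristics.

The thresholds $p\min(p,\tau)\ll N$ and $T\tau\ll N$ are sharp, up to logarithms, over models with the corresponding entropy. In particular, some lower bound on $N$ is indispensable. The conditions of LMNS contain none, and their expansion can fail without one.

Besides this bound, we add some regularity conditions to their sampling scheme. Assets are exchangeable, idiosyncratic shocks are only weakly dependent across assets, the functions involved are bounded, and the cross-sectional distributions at different dates are comparable. We do not treat exact interpolation of the training data.

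### Related Literature

The model and the form of our conclusion come from LMNS. They build on sieve inference (Chen and White, 1999) and on Fan, Ke, Liao and Neuhierl (2022), who identify what pooled learning estimates. Conditioning on aggregate shocks follows Andrews (2005).

The idea that densely sampled clusters leave a parametric leading term is familiar from functional data analysis (Cai and Yuan, 2011; Zhang and Wang, 2016). Yan, Yao and Zhou (2023) derive the corresponding convergence rates for deep networks, and Li (2026) treats generalized responses. Clusters are independent in that literature. Here a cluster is a date, and persistent characteristics link the clusters.

The closest recent distributional result is by Ablay, Xu and Wang (2026). They prove normality of series estimators of responses to aggregate shocks, in a setting where a $T^{-1/2}$ aggregate error can dominate a series error of order $\sqrt{p/(NT)}$. We treat nonlinear and overparameterized classes and determine the cost of persistence for them.

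Barendse and Cheng (2026) and Quaini (2026) use orthogonal scores for inference on Sharpe ratios and forecast comparisons. The pooled network rate of Barendse and Cheng has effective sample size $T$ under unrestricted cross-sectional dependence. Our target is the uncorrected forecast of an individual asset or portfolio.

## 2 Forecast Confidence Intervals for Large Models

### 2.1 The Model

Excess returns follow

$$y_{i,t}=g(x_{i,t-1})+g_\beta(x_{i,t-1})'v_t+u_{i,t},\qquad i\le N,\ t\le T. \tag{2.1}$$

Here $x_{i,t}\in[0,1]^d$ is a vector of characteristics, $v_t=f_t-\mathbb Ef_t$ is the factor shock, and $u_{i,t}$ is idiosyncratic. The dimension $d$ and the number of factors are fixed. We let $N,T\to\infty$ and write $n=NT$.

The fit $\widehat g$ is chosen from a class $\mathcal G$ to make the pooled loss

$$Q(h)=\frac1n\sum_{i,t}\big(y_{i,t}-h(x_{i,t-1})\big)^2$$

small. For portfolio weights $w_j$, the expected return and its forecast are

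$$z_{T+1|T}=\sum_jw_jg(x_{j,T}),\qquad \widehat z_{T+1|T}=\sum_jw_j\widehat g(x_{j,T}).$$

Let $\mathcal M$ be a $\sigma$-field of aggregate information that includes the factor path. Given $\mathcal M$, the characteristic paths are i.i.d. across assets, and $x_{i,t}$ has density $\pi_t$ with respect to a nonrandom probability measure $\mu$. Put $\bar\pi=T^{-1}\sum_{t=1}^T\pi_{t-1}$ and

$$g^\dagger=g+b,\qquad b(x)=\frac1T\sum_{t=1}^T\frac{\pi_{t-1}(x)}{\bar\pi(x)}\,g_\beta(x)'v_t. \tag{2.2}$$

We call the cross-section *stable* if $\pi_t\equiv1$. In that case $g^\dagger=g+g_\beta'\bar v$, where $\bar v$ is the sample mean of the factor shocks.

Let $1\le\tau\le T$ be an integer. The characteristics have *memory at most $\tau$* if, for every $k$, the conditional law given $\mathcal M$ of

$$(x_{1,t}:\ 0\le t<T,\ t\equiv k \bmod \tau)$$

is within total variation distance $n^{-2}$ of the product of its marginals. Every process has memory at most $T$. Geometric $\beta$-mixing, uniformly given $\mathcal M$, yields $\tau=O(\log n)$.

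### 2.2 The Structure of the Forecast Error

Let $H(\epsilon)\ge\log n$ bound the logarithm of the $\epsilon$-covering number of $\mathcal G$ in the supremum norm. We measure complexity by

$$\Gamma_1=T\left(\int_{1/n}^{T^{-1/2}}\sqrt{H(\epsilon)\min\{H(\epsilon),\tau\log n\}}\,d\epsilon\right)^2,\qquad \Gamma_2=\sqrt T\int_{T^{-1/2}}^1H(\epsilon)\,d\epsilon .$$

**Theorem 1.** *Let Assumptions 1 and 2 in the appendix hold, let the memory be at most $\tau$, and suppose $\Gamma_1=o(N)$.*

*(i) For any single asset chosen in advance,*

$$\widehat z_{T+1|T}-z_{T+1|T}=\frac1T\sum_{t=1}^T\mathcal B_{t-1}v_t+o_P(T^{-1/2}),\qquad \mathcal B_{t-1}=\sum_jw_j\frac{\pi_{t-1}(x_{j,T})}{\bar\pi(x_{j,T})}\,g_\beta(x_{j,T})'. \tag{2.3}$$

*(ii) Suppose also that $\Gamma_2=o(N)$. For any nonrandom $\bar w_j\geq 0$ with $\sum_j\bar w_j=O(1)$, expansion (2.3) holds uniformly over all portfolios with $|w_j|\le\bar w_j$.*

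*(iii) In either case, suppose that the $v_t$ are independent over time and independent of $(\pi_t)_{t\le T}$. Let the weights be nonrandom or functions of $(x_{j,T})_{j\le N}$. If $V=T^{-1}\sum_t\mathcal B_{t-1}\operatorname{Var}(v_t)\mathcal B_{t-1}'$ satisfies $1/V=O_P(1)$, then*

$$\sqrt T\,V^{-1/2}(\widehat z_{T+1|T}-z_{T+1|T})\to^d\mathcal N(0,1). \tag{2.4}$$

*Proof.* See Section A.3.1. ∎

Neither $\mathcal B_{t-1}$ nor $V$ involves $\mathcal G$. A small series model and a very wide network therefore have the same first-order error whenever both meet the conditions. Taking $\bar w_j=|w_j|$ covers every fixed portfolio with bounded gross exposure.

In a stable cross-section, $\mathcal B_{t-1}$ is the current beta of the portfolio, and

$$\widehat z_{T+1|T}-z_{T+1|T}=\Big(\sum_jw_jg_\beta(x_{j,T})\Big)'\bar v+o_P(T^{-1/2}).$$

This is the error of an investor who knows all alphas and betas, observes the factors, and estimates only their means.

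The next theorem shows that $\Gamma_1=o(N)$ is sharp, up to logarithms, for the two leading entropy bounds. The first belongs to models of dimension $p$, and the second to networks of norm $R$.

**Theorem 2.** *Let $1\le\tau\le T$. There is a panel with memory at most $\tau$ that satisfies Assumption 1 and the independence conditions of Theorem 1(iii), with $V=1$ for a single asset, and has the following property. Suppose that either*

*(i) $H(\epsilon)=Cp\log n$ and $N=O(p\min\{p,\tau\})$, or*

*(ii) $H(\epsilon)=CR^2\min\{\epsilon,1\}^{-2}\log n$, with $R\ge1$ and $N=O(R^2T\tau)$,*

*where $C$ is a large enough absolute constant. Then there is a bounded class $\mathcal G$ that contains $g^\dagger$, has entropy bound $H$, and whose exact least squares fits violate both (2.3) and (2.4).*

*Proof.* See Section A.3.2. ∎

Theorem 2 concerns the worst class with a given entropy. Particular classes can do better, as Corollary 5(ii) shows.

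**Remark 1.** A lower bound on $N$ is needed even for Fourier series. Let the $x_{i,t}$ be i.i.d. uniform on $[0,1]$, let $g=0$ and $g_\beta=1$, and let all shocks be independent standard normal. Regress on the vector $\Phi$ of the first $J$ orthonormal trigonometric functions, with $J$ odd, so that $|\Phi(x)|^2=J$.

The Gram matrix satisfies $\mathbb E\|\widehat\Sigma-I\|_F^2\le J^2/n$. Given the characteristics and factors, a single-asset forecast is normal with variance $\Phi'\widehat\Sigma^{-1}\Phi/n$. For $J=N\asymp T^{1/4}$, this variance is $(1+o_P(1))/T$. The forecast error is then not within $o_P(T^{-1/2})$ of any function of the characteristics and factors, although the rate conditions of LMNS hold.

### 2.3 Constructing the Confidence Interval

We use the closed-form standard error of LMNS, with cell indicators as the basis. Partition the characteristic space into $J$ nonrandom cells, and let $A(x)$ be the cell containing $x$. With $\widehat e_{i,t}=y_{i,t}-\widehat g(x_{i,t-1})$, define

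$$\widehat\xi_t(x)=\frac{N^{-1}\sum_i1\{x_{i,t-1}\in A(x)\}\,\widehat e_{i,t}}{n^{-1}\sum_{i,s}1\{x_{i,s-1}\in A(x)\}},\qquad \widehat V=\frac1T\sum_t\Big(\sum_jw_j\widehat\xi_t(x_{j,T})\Big)^2 .$$

**Theorem 3.** *Let the conditions of Theorem 1(iii) hold. Suppose that every cell has $\mu(A)\ge c/J$ for a constant $c>0$, that $J=o(T)$, and that $J\log n=o(N)$. Suppose also that the largest within-cell oscillation of $g_\beta,\pi_0,\dots,\pi_{T-1}$ is $o_P(1)$. Then*

$$\sqrt T\,\widehat V^{-1/2}(\widehat z_{T+1|T}-z_{T+1|T})\to^d\mathcal N(0,1).$$

*Proof.* See Section A.3.3. ∎

The partition only has to be consistent, at any rate, and it need not approximate $g$. By comparison, Theorem 2 of LMNS requires the auxiliary basis to have approximation error $o(T^{-1})$.

## 3 Applications

Throughout this section we maintain Assumption 1 and parts (ii) and (iii) of Assumption 2. These two parts say that the model approximates $g^\dagger$ and that training reaches the loss of the approximant. The corollaries are proved in Section A.3.4.

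### 3.1 Models of Finite Dimension

**Corollary 4.** *Let $\mathcal G$ be uniformly bounded, with covering numbers at most $(CT/\epsilon)^p$ for some $p\geq1$, as in LMNS. The single-asset conclusions of Theorem 1 hold if*

$$p\min\{p,\tau\}\log^2n=o(N).$$

*The portfolio conclusions hold if, in addition, $p\sqrt T\log n=o(N)$.*

When $T=O(N)$, the restriction $p\log n=o(\sqrt T)$ of LMNS implies both conditions for every $\tau$. Under geometric mixing, $p\log^3n=o(N)$ suffices for a single asset.

### 3.2 Networks of Unrestricted Width

Let $\sigma$ be the ReLU function and $\tilde x=(x',1)'$. Consider the networks

$$h(x)=W_L\sigma\big(W_{L-1}\cdots\sigma(W_1\tilde x)\big),\qquad \prod_{l=1}^L\|W_l\|_F\le R, \tag{3.1}$$

where $R\ge1$ and the output is clipped at a fixed level.

**Corollary 5.** *Whatever the widths of the layers in (3.1), both the single-asset and the portfolio conclusions of Theorem 1 hold in each of the following cases.*

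*(i) $LR^2T\tau\log^5n=o(N)$.*

*(ii) $L=2$, $R$ is fixed, the output is not clipped, and $T\log^2n=o(N)$. The memory is unrestricted.*

The number of parameters may exceed $NT$ by any factor.

The approximation condition holds in standard examples. Suppose the cross-section is stable. Suppose also that $g$ and each component of $g_\beta$ have the form $\int\sigma(a'\tilde x)\,d\nu(a)$, for signed measures $\nu$ of bounded total variation on the unit sphere. Sampling $m$ neurons from each measure, as in Barron (1993), gives networks of bounded norm with mean squared error $O(1/m)$. Combining them with coefficients $(1,\bar v')$ approximates $g^\dagger$. The identity $h=\sigma(h)-\sigma(-h)$ carries the result through any fixed number of further layers. Assumption 2(ii) therefore holds with a constant $R$ and a large enough clipping level once $m/T\to\infty$.

### 3.3 Random Feature Models

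Following Kelly, Malamud and Zhou (2024), consider random Fourier features:

$$h(x)=D^{-1/2}\sum_{k=1}^D\theta_k\cos(\omega_k'x+\zeta_k),\qquad|\theta|\le R. \tag{3.2}$$

The pairs $(\omega_k,\zeta_k)$ are i.i.d. from a fixed law with $\omega_k$ Gaussian. They are independent of the data, and we include them in $\mathcal M$.

**Corollary 6.** *Let $R$ be fixed, let $D\to\infty$, and let the memory be unrestricted. The single-asset conclusions of Theorem 1 hold if $N\ge T^\eta$ for some $\eta>0$. The portfolio conclusions hold if $\sqrt T\log n=o(N)$.*

There is no upper bound on $D$. For the approximation condition, suppose the cross-section is stable and that $g$ and the components of $g_\beta$ are fixed functions of the form $\mathbb E[\alpha(\omega,\zeta)\cos(\omega'x+\zeta)]$ with $\mathbb E\alpha^2<\infty$. The coefficients $\theta_k=\alpha(\omega_k,\zeta_k)/\sqrt D$ give mean squared error $O_P(1/D)$. Assumption 2(ii) then holds for large $R$ when $D/T\to\infty$.

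## 4 Conclusion

The common limit law of pooled return forecasts does not require few parameters. It holds when the entropy of the model, adjusted for the persistence of the characteristics, is small relative to the number of assets. This includes norm-bounded networks and random feature models of any size, and the resulting intervals can be computed from a single fit.

Two questions remain. One is whether the limit holds for networks that interpolate the training data. The other is when practical optimizers reach the training loss required by Assumption 2(iii).

## References

Ablay, M., M. Xu and E. Wang (2026). When does $N$ buy precision? Heterogeneous responses to aggregate shocks in micro panels. arXiv:2611.00677.

Alon, N., S. Ben-David, N. Cesa-Bianchi and D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44.

Andrews, D. W. K. (2005). Cross-section regression with common shocks. *Econometrica* 73.

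Barendse, S. and M. Cheng (2026). Sharpe ratio inference after machine learning. arXiv:2611.29747.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39.

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* 39.

Chen, X. and H. White (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Transactions on Information Theory* 45.

Didisheim, A., S. Ke, B. Kelly and S. Malamud (2023). Complexity in factor pricing models. NBER working paper.

Fan, J., Z. T. Ke, Y. Liao and A. Neuhierl (2022). Structural deep learning in conditional asset pricing. Working paper.

Golowich, N., A. Rakhlin and O. Shamir (2018). Size-independent sample complexity of neural networks. *Conference on Learning Theory*.

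Gu, S., B. Kelly and D. Xiu (2020). Empirical asset pricing via machine learning. *Review of Financial Studies* 33.

Kelly, B., S. Malamud and K. Zhou (2024). The virtue of complexity in return prediction. *Journal of Finance* 79.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14.

Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

Liao, Y., X. Ma, A. Neuhierl and L. Schilling (2025). The uncertainty of machine learning predictions in asset pricing. arXiv:2503.00549.

Quaini, A. (2026). Orthogonal inference for machine learning forecasts. arXiv:2611.33187.

Yan, S., F. Yao and H. Zhou (2023). Deep regression for repeated measurements. arXiv:2302.13908.

Zhang, X. and J.-L. Wang (2016). From sparse to dense functional data and beyond. *Annals of Statistics* 44.

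## A Technical Appendix

### A.1 Intuition

We center the fit at $g^\dagger$ rather than at $g$. This removes the part of the factor noise that a large cross-section cannot average out.

The remaining factor noise averages out in two ways: across assets by independence, and across dates because $v_t$ is unpredictable. Over $e^H$ test functions, each averaging costs a factor $\sqrt H$. This gives the rate $H/\sqrt n$ with no mixing assumption. When memory is short, a single concentration step gives $\sqrt{H\tau\log n/n}$ instead.

Under persistence, squared sample and population norms are comparable only up to $H/N$, which may far exceed the target accuracy $1/T$. We avoid this loss in two places. Lemma 7 truncates each test function at a level tied to its sample norm. Lemma 9 moves out of sample by comparing level sets.

### A.2 Assumptions

The constant $C_0$ is fixed. The functions, distributions and classes may depend on $(N,T)$. Write $u_t=(u_{1,t},\dots,u_{N,t})'$.

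**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that the following hold.

(i) The variables $x_{i,t}$, $v_t$ and $u_t$ are $\mathcal F_t$-measurable. For all vectors $a$ and $c$,
$$\mathbb E[\exp(a'v_t+c'u_t)\mid\mathcal F_{t-1}]\le\exp\{C_0(|a|^2+|c|^2)\}.$$

(ii) Given $\mathcal M$, the paths $(x_{i,t})_{0\le t\le T}$ are i.i.d. over $i$, and the law of the whole panel is invariant under relabeling of the assets.

(iii) The density $\pi_t$ is $\mathcal F_t\cap\mathcal M$-measurable, and $C_0^{-1}\le\pi_t\le C_0$ for $0\le t\le T$. Also $|g|\le C_0$ and $|g_\beta|\le C_0$.

If the characteristic paths are i.i.d. and independent of the shocks, one can let $\mathcal M$ be generated by the factors. The $\pi_t$ are then nonrandom. Part (iii) excludes continuously distributed inputs that are common to all assets.

**Assumption 2.**

(i) The class $\mathcal G$ is nonrandom, and its members are bounded by $C_0$. The function $H$ is nonincreasing, $H\ge\log n$, and $H(\epsilon/2)\le C_0H(\epsilon)$. For each $\epsilon\ge1/n$, the class contains a supremum-norm $\epsilon$-net with at most $e^{H(\epsilon)}$ elements.

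(ii) There is an $\mathcal M$-measurable function $h^*$, belonging to $\mathcal G$ with probability tending to one, such that $\int(h^*-g^\dagger)^2d\mu=o_P(1/T)$.

(iii) The fit $\widehat g$ belongs to $\mathcal G$ with probability tending to one, and $Q(\widehat g)\le Q(h^*)+o_P(1/T)$. Its conditional law given the data and $\mathcal M$ is unchanged by relabeling the assets.

Part (iii) covers exact least squares with symmetric tie-breaking. It also covers least squares with a nonnegative penalty whose value at $h^*$ is $o_P(1/T)$.

### A.3 Proofs

Constants $C$ and $c$ do not depend on $(N,T)$ and may change between occurrences. Write

$$P_t\psi=\int\psi\pi_t\,d\mu,\quad \widehat P_t\psi=\frac1N\sum_i\psi(x_{i,t}),\quad \bar P=\frac1T\sum_{t=1}^TP_{t-1},\quad\widehat P=\frac1T\sum_{t=1}^T\widehat P_{t-1}.$$

Assumption 1(iii) gives $P_t\le C\bar P$ for $0\le t\le T$. Put $\|\phi\|_n^2=\widehat P\phi^2$ and

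$$\mathbb G(\phi)=\frac1n\sum_{i,t}\big(y_{i,t}-g^\dagger(x_{i,t-1})\big)\phi(x_{i,t-1}).$$

We first record the concentration bounds used below. Let $\psi$ and $\psi_t$ be $\mathcal M$-measurable functions bounded by $B$, and let $s>0$. Bernstein's inequality given $\mathcal M$ shows that, except with probability $2e^{-s}$,

$$|(\widehat P_t-P_t)\psi|\le C\Big(\sqrt{sP_t\psi^2/N}+Bs/N\Big). \tag{A.1}$$

For any $K$ sequences $(\psi_t)$, the bound

$$\Big|\frac1T\sum_t(\widehat P_{t-1}-P_{t-1})\psi_t\Big|\le C\left(\sqrt{\frac{s\tau}n\cdot\frac1T\sum_tP_{t-1}\psi_t^2}+\frac{Bs\tau}n\right) \tag{A.2}$$

holds for all of them except with probability $2\tau Ke^{-s}+1/n$.

To see this, split the dates into residue classes modulo $\tau$. The observations in one class are within conditional total variation distance $Nn^{-2}$ of an independent array. Apply Bernstein's inequality and a union bound to that array. Then add the $\tau$ bounds, using Cauchy–Schwarz. The total variation errors sum to at most $\tau Nn^{-2}\le1/n$. Note that (A.2) is always available with $\tau=T$.

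For $0\le\psi\le B$, we have $\psi^2\le B\psi$, so these bounds imply

$$\bar P\psi\le2\widehat P\psi+CBs\tau/n,\qquad \widehat P_t\psi\le C\bar P\psi+CBs/N. \tag{A.3}$$

Finally, let $a_t$ and $c_t$ be $\mathcal F_{t-1}$-measurable and let $U$ be nonrandom. The exponential supermartingale from Assumption 1(i) gives

$$\Pr\Big(\Big|\sum_t(a_t'v_t+c_t'u_t)\Big|>C\sqrt{sU},\ \ \sum_t(|a_t|^2+|c_t|^2)\le U\Big)\le2e^{-s}. \tag{A.4}$$

#### A.3.1 Proof of Theorem 1

The proof uses Lemmas 8 and 9 below. Put $\Delta=\widehat g-g^\dagger$. By (2.2), the remainder in (2.3) is exactly $\sum_jw_j\Delta(x_{j,T})$.

*In-sample error.* For every $h$,

$$Q(h)-Q(g^\dagger)=\|h-g^\dagger\|_n^2-2\mathbb G(h-g^\dagger).$$

Assumption 2(ii) and Markov's inequality given $\mathcal M$ yield $\|h^*-g^\dagger\|_n^2=o_P(1/T)$. Assumption 2(iii) then gives

$$\|\Delta\|_n^2\le2\mathbb G(\widehat g-h^*)+o_P(1/T). \tag{A.5}$$

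By Lemma 8 and $\Gamma_1=o(N)$, we have $T\|\Delta\|_n^2\le o_P(1)(1+\sqrt T\|\Delta\|_n)$. Hence

$$\|\Delta\|_n=o_P(T^{-1/2}). \tag{A.6}$$

Lemma 8 also gives $H(T^{-1/2})=o(N)$. The condition on $\Gamma_1$ is not used again.

*Part (i).* Fix $\eta\in(0,1)$. By Lemma 9, Markov's inequality and the doubling property of $H$, with probability tending to one,

$$\widehat P_T\big(|\Delta|>\eta T^{-1/2}\big)\le C\eta^{-2}T\|\Delta\|_n^2+C_\eta H(T^{-1/2})/N=o_P(1).$$

The left side is at most one, so its expectation tends to zero. The variables $\Delta(x_{j,T})$ are exchangeable by Assumptions 1(ii) and 2(iii). That expectation therefore equals $\Pr(|\Delta(x_{j,T})|>\eta T^{-1/2})$ for every $j$.

*Part (ii).* We have $\|b\|_\infty\le CT^{-1}\sum_t|v_t|$, and $|v_t|$ has bounded conditional mean and variance. Thus $\|\Delta\|_\infty\le C_1$ with probability tending to one, for some constant $C_1$. Integrating Lemma 9 over $\epsilon\in[\eta T^{-1/2},C_1]$ gives

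$$\widehat P_T|\Delta|\le\eta T^{-1/2}+C\|\Delta\|_n+\frac CN\int_{\eta T^{-1/2}}^{C_1}H(\epsilon)\,d\epsilon .$$

By monotonicity and doubling, the integral is at most $C_\eta\Gamma_2/\sqrt T$. Since $\eta$ is arbitrary, $\widehat P_T|\Delta|=o_P(T^{-1/2})$. Exchangeability gives

$$\mathbb E\Big[\sum_j\bar w_j|\Delta(x_{j,T})|\ \Big|\ \widehat P_T|\Delta|\Big]=\Big(\sum_j\bar w_j\Big)\widehat P_T|\Delta|.$$

By the conditional Markov inequality, $\sum_j\bar w_j|\Delta(x_{j,T})|=o_P(T^{-1/2})$. This bounds the remainder for all admissible weights.

*Part (iii).* Given $\mathcal M$, the law of $(x_{j,T})_j$ depends only on $\pi_T$. The factor path is therefore independent of $\mathcal A=\sigma((\pi_t)_t,(x_{j,T})_j)$. The $\mathcal B_{t-1}$ are bounded and $\mathcal A$-measurable. The $v_t$ are independent and centered, with bounded third moments.

By the Berry–Esseen inequality given $\mathcal A$, the law of $(TV)^{-1/2}\sum_t\mathcal B_{t-1}v_t$ is within Kolmogorov distance $CV^{-3/2}T^{-1/2}=o_P(1)$ of the standard normal. Together with (2.3) and $1/V=O_P(1)$, this proves (2.4). ∎

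**Lemma 7.** *Let $H\ge\log n$ be a number. Let $\mathcal D$ be a nonrandom set of at most $e^H$ functions bounded by $2C_0$. With probability at least $1-C/n$, every $\phi\in\mathcal D$ satisfies*

$$|\mathbb G(\phi)|\le C\sqrt{\frac{H\min\{H,\tau\log n\}}n}\,\Big(\|\phi\|_n+\frac1n\Big).$$

*Proof.* Let $\delta$ range over the numbers $2^k/n\le4C_0$ with $k\ge0$. Each use of (A.1)–(A.4) that involves $\phi$ is made with $s=6H$, for all pairs $(\phi,\delta)$ and all dates. There are at most $Ce^H\log n$ pairs, so the total failure probability is at most $C/n$.

On the remaining event, fix $\phi$ and take the smallest grid value $\delta\ge\|\phi\|_n$. Then $\delta\le2\|\phi\|_n+1/n$.

Put $m_t=g_\beta'v_t-b$. Then

$$\mathbb G(\phi)=\frac1n\sum_{i,t}u_{i,t}\phi(x_{i,t-1})+F(\phi),\qquad F(\phi)=\frac1T\sum_t\widehat P_{t-1}(m_t\phi).$$

By (A.4) with $U=n\delta^2$, the first term is at most $C\delta\sqrt{H/n}$ in absolute value. It remains to bound $F(\phi)$.

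Definition (2.2) implies that, for every bounded $\psi$,

$$\frac1T\sum_tP_{t-1}(m_t\psi)=0. \tag{A.7}$$

By (A.4), we may also work on the $\mathcal M$-measurable event $\max_t|v_t|\le C\sqrt{\log n}$. On this event $b$ and all the $m_t$ are bounded by $C\sqrt{\log n}$.

*Step 1: truncation.* Let $\kappa$ be either $H\tau/n$ or $H/N$. The second choice corresponds to using (A.2) with $\tau=T$. Define

$$S=\{x:|\phi(x)|>\delta/\sqrt\kappa\},\qquad\phi_1=\phi1_{S^c},\qquad\phi_2=\phi1_S.$$

For fixed $(\phi,\delta)$ these objects are nonrandom. Markov's inequality gives $\widehat P(S)\le\kappa$. Apply (A.3) to $1_S$ and to $\phi_1^2\le\delta^2/\kappa$, and apply Cauchy–Schwarz to $\phi_2$. This yields

$$\bar P(S)\le C\kappa,\qquad\bar P\phi_1^2\le C\delta^2,\qquad\widehat P|\phi_2|\le\delta\sqrt\kappa. \tag{A.8}$$

*Step 2: the bound that uses memory.* Take $\kappa=H\tau/n$. Apply (A.2) to $\psi_t=m_t\phi_1$, and use (A.7) and (A.8):

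$$|F(\phi_1)|\le C\sqrt{\log n}\Big(\delta\sqrt\kappa+\frac\delta{\sqrt\kappa}\,\kappa\Big).$$

Also $|F(\phi_2)|\le C\sqrt{\log n}\,\widehat P|\phi_2|$. Hence $|F(\phi)|\le C\delta\sqrt{H\tau\log n/n}$.

*Step 3: the bound for arbitrary memory.* Take $\kappa=H/N$ and set

$$a_t=(\widehat P_{t-1}-P_{t-1})(g_\beta\phi_1)+\widehat P_{t-1}(g_\beta\phi_2).$$

For fixed $(\phi,\delta)$, the vector $a_t$ is $\mathcal F_{t-1}$-measurable. By (A.7),

$$F(\phi)=\frac1T\sum_ta_t'v_t-(\widehat P-\bar P)(b\phi_1)-\widehat P(b\phi_2). \tag{A.9}$$

By (A.1) and (A.8), the first summand of $a_t$ has norm at most $C\delta\sqrt\kappa$. By (A.3) and (A.8), $\widehat P_{t-1}(S)\le C\kappa$ for every $t$. Cauchy–Schwarz therefore bounds the squared norm of the second summand by $C\kappa\widehat P_{t-1}\phi^2$. It follows that $\sum_t|a_t|^2\le CT\kappa\delta^2$, and (A.4) gives

$$\Big|\frac1T\sum_ta_t'v_t\Big|\le C\delta\sqrt{H\kappa/T}=C\delta H/\sqrt n .$$

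For the other two terms of (A.9), let $E=\{x:|b(x)|>C_2\sqrt{\log n/T}\}$. For each $x$, apply (A.4) to $\sum_t\pi_{t-1}(x)g_\beta(x)'v_t$. Since $\bar\pi\ge C_0^{-1}$, Fubini's theorem gives $\mathbb E\mu(E)\le n^{-3}$ for large $C_2$. So, except with probability $C/n$, no training point lies in $E$ and $\bar P(E)\le n^{-2}$.

On this event, $|\bar P(b1_E\phi_1)|\le C\delta\sqrt{\log n}/n$ by Cauchy–Schwarz. Applying (A.2) with $\tau=T$ to $b1_{E^c}\phi_1$, and using (A.8), gives

$$|(\widehat P-\bar P)(b1_{E^c}\phi_1)|+|\widehat P(b\phi_2)|\le C\delta\sqrt{\kappa\log n/T}.$$

Because $\log n\le H$, we obtain $|F(\phi)|\le C\delta H/\sqrt n$. The smaller of the bounds from Steps 2 and 3 proves the lemma. ∎

**Lemma 8.** *We have $H(T^{-1/2})\le4\Gamma_1$. Moreover, uniformly over $h,\tilde h\in\mathcal G$,*

$$|\mathbb G(h-\tilde h)|\le O_P\big(\sqrt{\Gamma_1/N}\big)\big(T^{-1/2}\|h-\tilde h\|_n+T^{-1}\big).$$

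*Proof.* We use standard chaining. Let $\Lambda(\epsilon)$ be the integrand in $\Gamma_1$. Put $\epsilon_k=2^{-k}T^{-1/2}$, and let $k^*$ be the last index with $\epsilon_k\ge2/n$. Since $\Lambda$ is nonincreasing,

$$\sum_{k=0}^{k^*}\epsilon_k\Lambda(\epsilon_k)\le2\int_{1/n}^{T^{-1/2}}\Lambda(\epsilon)\,d\epsilon=2\sqrt{\Gamma_1/T}. \tag{A.10}$$

The term $k=0$ gives $1\le H(\epsilon_0)\le\Lambda(\epsilon_0)^2\le4\Gamma_1$.

Let $h_k$ and $\tilde h_k$ be nearest points to $h$ and $\tilde h$ in the $\epsilon_k$-net. Decompose $h-\tilde h$ into three parts:

- the difference $h_0-\tilde h_0$;
- the links $h_k-h_{k-1}$ and $\tilde h_{k-1}-\tilde h_k$ for $1\le k\le k^*$, each of supremum norm at most $3\epsilon_k$;
- a remainder of supremum norm at most $8/n$.

At level $k$ there are at most $e^{2H(\epsilon_k)}$ possible functions, and there are $O(\log n)$ levels. Lemma 7 thus applies to all levels at once with probability tending to one. Also $n^{-1}\sum_{i,t}|y_{i,t}-g^\dagger(x_{i,t-1})|=O_P(1)$. Therefore

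$$|\mathbb G(h-\tilde h)|\le\frac C{\sqrt n}\Big(\Lambda(\epsilon_0)\|h-\tilde h\|_n+\sum_{k=0}^{k^*}\epsilon_k\Lambda(\epsilon_k)\Big)+O_P(1/n).$$

Now use (A.10), $\Lambda(\epsilon_0)\le2\sqrt{\Gamma_1}$ and $\Gamma_1\ge1/4$. ∎

**Lemma 9.** *Fix $C_1$. With probability tending to one, for all $h\in\mathcal G$ and all $\epsilon\in[8/n,C_1]$,*

$$\widehat P_T\big(|h-g^\dagger|>\epsilon\big)\le C\widehat P\big(|h-g^\dagger|>\epsilon/4\big)+CH(\epsilon)/N.$$

*Proof.* Let $\rho$ range over the powers of two in $[4/n,C_1]$. For each $h'$ in the $\rho/4$-net, the set $S=\{|h'-g^\dagger|>3\rho/4\}$ is $\mathcal M$-measurable. Apply both parts of (A.3), with $\tau=T$ and $s=6H(\rho/4)$. With probability at least $1-C\log n/n$, all these sets satisfy

$$\widehat P_T(S)\le C\widehat P(S)+CH(\rho/4)/N.$$

Given $h$ and $\epsilon$, choose $\rho\in(\epsilon/2,\epsilon]$ and a net point $h'$ within $\rho/4$ of $h$. Then

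$$\{|h-g^\dagger|>\epsilon\}\subset S\subset\{|h-g^\dagger|>\epsilon/4\},$$

and $H(\rho/4)\le CH(\epsilon)$ by doubling. ∎

#### A.3.2 Proof of Theorem 2

*The panel.* Let the characteristics take values in the integers modulo $n^3$, identified with a grid in $[0,1]$. When $\tau$ divides $t$, draw $x_{i,t}$ uniformly and independently. At other dates set $x_{i,t}=x_{i,t-1}+1$. Call the stretch of one asset's path between two draws a *run*.

Every marginal is uniform, so the cross-section is stable. Dates in one residue class lie in different runs, so the memory is at most $\tau$. The $n$ training values are distinct with probability at least $1-1/n$.

Take $g=0$, $g_\beta=1$ and $u_{i,t}=0$. Let the $v_t$ be independent fair signs, independent of the characteristics. Then $y_{i,t}=v_t$, $g^\dagger=\bar v$ and $V=1$.

*The class.* Choose an index set $I$ and a height $a\in(0,1]$ as follows.

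- In case (i), $I=\{(i,t):i\le\min(p,N),\ t\le\min(p,\tau)\}$ and $a=1$.
- In case (ii), $I$ contains all pairs $(i,t)$ and $a=\min\{1,R(n/\tau+T)^{-1/2}\}$.

In case (i), $|I|\ge\min\{p\min(p,\tau),N\}\ge cN$. In case (ii), $Ta\ge c\min\{T,R\sqrt{T\tau/N},R\sqrt T\}\ge c$. So in both cases $a|I|/n\ge c_1/T$ for some $c_1>0$.

Consider any possible realization $(\chi_{i,t-1})_{(i,t)\in I}$ of the characteristics with distinct entries, and any signs $(s_t)$. Form the function that equals $as_t$ at $\chi_{i,t-1}$ for $(i,t)\in I$ and vanishes elsewhere. Let $\mathcal S$ be the set of all such functions. Let $\mathcal G$ consist of $\mathcal S$ and the constants in $[-1,1]$, so that $g^\dagger\in\mathcal G$.

A member of $\mathcal S$ is determined by one starting value for each run meeting $I$ and one sign for each date in $I$. In case (i), this gives $\log|\mathcal S|\le Cp\log n$. In case (ii), it gives

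$$\log|\mathcal S|\le C(n/\tau+T)\log n\le CR^2a^{-2}\log n,$$

and one element covers $\mathcal S$ at any radius $\epsilon\ge2a$. The constants add at most $C\log n$ to the entropy at radii $\epsilon\ge1/n$. The stated entropy bounds follow.

*The fit.* The best constant has loss $1-\bar v^2$. When the training values are distinct, the member of $\mathcal S$ built from the realized characteristics and the signs $s_t=v_t$ has loss

$$1-(2a-a^2)|I|/n\le1-c_1/T.$$

If also $T\bar v^2<c_1$, every least squares fit lies in $\mathcal S$. By the central limit theorem, this event has probability bounded away from zero for large $T$. On it, the forecast error belongs to the nonrandom set $\{-a,0,a\}$.

The law of $\sqrt T(\widehat z_{T+1|T}-z_{T+1|T})$ therefore has an atom whose mass stays bounded away from zero. It cannot converge to a continuous law. Thus (2.4) fails, and so does (2.3), which would imply it. ∎

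#### A.3.3 Proof of Theorem 3

Put $\xi_t(x)=\pi_{t-1}(x)g_\beta(x)'v_t/\bar\pi(x)$, so that $\mathcal B_{t-1}v_t=\sum_jw_j\xi_t(x_{j,T})$. Apply (A.1) to the cell indicators with $s=C\log n$. Since $J\log n=o(N)$ and the oscillations vanish,

$$\widehat P_{t-1}(A(x))=\mu(A(x))\{\pi_{t-1}(x)+o_P(1)\}$$

uniformly in $x$ and $t$. Write $\widehat e_{i,t}=g_\beta(x_{i,t-1})'v_t+u_{i,t}-(\widehat g-g)(x_{i,t-1})$, and consider the three contributions to $\widehat\xi_t(x)$.

1. The first equals $\xi_t(x)+o_P(1)|v_t|$, uniformly in $x$ and $t$.
2. The second is uniformly $O_P(\sqrt{J\log n/N})$. This follows from (A.4), applied to each date and cell with $U=CN\mu(A)$.
3. By Cauchy–Schwarz, the square of the third is at most $CJ\widehat P_{t-1}(\widehat g-g)^2$ with probability tending to one. Its time average is $O_P(J/T)$, by (A.6) and $\mathbb E\|b\|_n^2=\mathbb E\bar Pb^2\le C/T$.

Hence $\sup_xT^{-1}\sum_t(\widehat\xi_t(x)-\xi_t(x))^2=o_P(1)$. Since $\sum_j|w_j|=O(1)$, Minkowski's inequality gives

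$$\widehat V=\frac1T\sum_t(\mathcal B_{t-1}v_t)^2+o_P(1).$$

By Chebyshev's inequality given $\mathcal A$, the right side is $V+o_P(1)$. Therefore $\widehat V/V\to1$ in probability, and the result follows from (2.4). ∎

#### A.3.4 Proofs of Corollaries 4, 5 and 6

*Corollary 4.* Take the constant function $H=Cp\log n$. Then $\Gamma_1\le Cp\min\{p,\tau\}\log^2n$ and $\Gamma_2\le Cp\sqrt T\log n$. ∎

*Corollary 5.* We use two published bounds.

- By Theorem 1 of Golowich, Rakhlin and Shamir (2018), the networks (3.1) have Rademacher complexity at most $BR(1+\sqrt{2L\log2})/\sqrt m$ on any $m$ inputs of norm at most $B$.
- By Alon, Ben-David, Cesa-Bianchi and Haussler (1997), a $[0,1]$-valued class with fat-shattering dimension $k$ at scale $\epsilon/4$, where $\epsilon<1$, has an $\ell_\infty$ cover of radius $\epsilon$ on any $m$ points with log-cardinality at most $C(1+k)\log^2(2m/\epsilon)$.

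Clipping preserves the first bound, by the contraction principle. A set shattered at scale $\epsilon$ has Rademacher complexity at least $\epsilon$. The fat-shattering dimension at scale $\epsilon$ is therefore at most $CLR^2/\epsilon^2$.

All these networks are $R$-Lipschitz. A cover on a grid of $(CR/\epsilon)^d$ points thus gives a supremum-norm cover of radius $C\epsilon$. In both cases of the corollary $R\le n$ eventually, so we may take

$$H(\epsilon)=CLR^2\min\{\epsilon,1\}^{-2}\log^2n .$$

This gives $\Gamma_1\le CLR^2T\tau\log^5n$ and $\Gamma_2+H(T^{-1/2})\le CLR^2T\log^2n$. Part (i) follows.

For part (ii), the last bound shows that $\Gamma_2$ and $H(T^{-1/2})$ are $o(N)$. In the proof of Theorem 1 it therefore remains only to verify (A.6).

By homogeneity and Cauchy–Schwarz, each network has the form $\sum_kc_k\sigma(a_k'\tilde x)$ with $|a_k|=1$ and $\sum_k|c_k|\le R$. Apply Lemma 7, with $H=C\log n$, to the neurons indexed by a $1/n$-net of the unit sphere. Passing from the net to the sphere costs $O_P(1/n)$. By linearity,

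$$\sup_{h\in\mathcal G}|\mathbb G(h)|\le R\sup_{|a|=1}\big|\mathbb G(\sigma(a'\tilde x))\big|=O_P(\log n/\sqrt n)=o_P(1/T).$$

Substitution in (A.5) gives (A.6). ∎

*Corollary 6.* Fix an integer $r>\max\{2d,d/\eta\}$, taking $\eta=1/2$ in the portfolio case. By Cauchy–Schwarz, every partial derivative of (3.2) of order at most $r$ is bounded by

$$R\Big(1+D^{-1}\sum_k|\omega_k|^{2r}\Big)^{1/2}.$$

By the law of large numbers, all the functions (3.2) lie in a fixed ball of $C^r([0,1]^d)$ with probability tending to one. Take this ball as $\mathcal G$. Its supremum-norm entropy is at most $C\epsilon^{-d/r}$ (Kolmogorov and Tikhomirov, 1959). With $H(\epsilon)=\log n+C\epsilon^{-d/r}$,

$$\Gamma_1\le T\Big(\int_0^{T^{-1/2}}H(\epsilon)\,d\epsilon\Big)^2\le C(\log^2n+T^{d/r})=o(N),\qquad\Gamma_2\le C\sqrt T\log n .$$

Theorem 1 now applies. ∎
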